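# Optimal Values as Distances in Finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main result of Wang, Dong and Shao on structural similarities in a finite Markov decision process (MDP): the state distance is a metric, the action distance is a pseudometric, and both bound differences between optimal values. Earlier proofs treat the triangle inequality and the value bound by separate inductions. We show that the second induction is unnecessary. After rescaling, an optimal value is the distance to an *idle state*, which loops forever without reward. The value bound is therefore an instance of the triangle inequality, which we prove from scratch.

## 1 Introduction

A finite Markov decision process (MDP) describes an agent that collects rewards while moving between finitely many states. A distance between states is useful for abstraction and transfer when nearby states are worth about the same to the agent.

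[Wang *et al.*, 2019] defined a state distance $\delta_S^*$ and an action distance $\delta_A^*$ by a mutual recursion. Their main result has three parts. The recursion has a unique solution, this solution consists of a metric and a pseudometric, and the optimal values under a discount factor $\rho$ satisfy

$$|\mathcal V_u^*-\mathcal V_v^*|\le\frac{\delta_S^*(u,v)}{1-\rho},\qquad |\mathcal Q_\alpha^*-\mathcal Q_\beta^*|\le\frac{\delta_A^*(\alpha,\beta)}{1-\rho}.$$

The last part has the longest proof. It runs value iteration beside the recursion, passes to the dual of a transportation problem, and compares maximizing actions.

We avoid these steps by applying the recursion to one more state, whose only action is a loop with zero reward. Against this state there is no coupling to choose and no action to match, and the recursion turns into the Bellman equations. Our contributions are as follows.

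1. We add the idle state to the MDP graph (Sec. 3) and identify the rescaled optimal values with distances to it (Sec. 4.4).
2. We obtain the metric properties and the value bounds from a single lemma (Sec. 4.3–4.4). The only outside results used are the Bellman equations and Banach's fixed-point theorem.
3. We prove the value bounds for every state discount $C_S\in(0,1]$. The original statement takes $C_S=1$.

Thms. 1–3 are numbered as in [Wang *et al.*, 2019]. Two of the original statements need corrections in degenerate cases, which Sec. 5.2 records.

## 2 Related Work

### 2.1 Bisimulation Metrics

[Ferns *et al.*, 2004] introduced bisimulation metrics for finite MDPs and bounded value differences by induction along value iteration. [Taylor *et al.*, 2008] matched different actions through the Hausdorff distance and proved the corresponding bound for states. Their lax bisimulation metric is essentially the present recursion with $C_S=1$ and no absorbing states. [Ashcraft *et al.*, 2022] extended the measures of [Wang *et al.*, 2019] to pairs of MDPs and pointed out the need for conditions on the initial distances.

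The closest work is [Tao *et al.*, 2025a; 2025b], which proves a triangle inequality across different MDPs. Apart from the base cases and the factor $C_S$, our Lemma 1 is a case of that inequality. Those papers prove the value bound separately, using value iteration and the dual transportation problem.

### 2.2 Proof Techniques

Our tools are standard. The contraction argument appears in [Ferns *et al.*, 2005], and the composition of couplings is the gluing lemma [Villani, 2009]. Passing an invariant to a fixed point is metric coinduction [Kozen and Ruozzi, 2009]. [Castro *et al.*, 2021] used it to bound the values of a fixed policy without value iteration, though still by a separate estimate.

### 2.3 Distances and Value Functions

[Ferns and Precup, 2014] and [Suilen and Pérez, 2026] expressed bisimulation metrics as value functions of processes on pairs of states. We go in the opposite direction and express a value function as a distance. We know of no earlier derivation of the value bound from this identity.

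## 3 Graph Representation of MDPs

An MDP graph has finite sets $V$ of state nodes and $\Lambda$ of action nodes. The actions available at $u$ form the set $N_u$, and $u$ is *absorbing* if $N_u=\emptyset$. Each action $\alpha$ has a transition law $p_\alpha=p(\alpha,\cdot)$ on $V$ and rewards in $[0,1]$, with mean $\bar r_\alpha$.

For $\rho\in(0,1)$, the optimal values lie in $[0,1/(1-\rho)]$ and satisfy the Bellman equations [Sutton and Barto, 2018]

$$\mathcal Q^*_\alpha=\bar r_\alpha+\rho\sum_{x\in V}p(\alpha,x)\,\mathcal V^*_x,\qquad \mathcal V^*_u=\max_{\alpha\in N_u}\mathcal Q^*_\alpha. \tag{1}$$

An empty maximum is $0$, since nothing is earned after absorption.

Beside the graph we place the *idle state* $o\notin V$. Its only action $\omega$ returns to $o$ with reward $0$. No action of $\Lambda$ leads to $o$. Because $o$ has an action, it does not count as absorbing.

## 4 The Structural Distances

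We work with distances $\delta=1-\sigma$ in place of similarities $\sigma$. Fix $C_A\in(0,1)$, $C_S\in(0,1]$, and numbers $d_{u,v}=d_{v,u}\in[0,1]$ for absorbing states $u,v$, with $d_{u,u}=0$.

### 4.1 The Recursive Distance Measure

Let $D$ be a matrix with entries in $[0,1]$, rows indexed by $V$, and columns indexed by $V\cup\{o\}$. One update produces an action matrix $L$ and a new state matrix $D'$, again with entries in $[0,1]$.

**The Base Cases.** For $u,w\in V$, set

$$D'_{u,w}=\begin{cases}0,&\text{if }u=w,\\ 1,&\text{if exactly one of }u,w\text{ is absorbing},\\ d_{u,w},&\text{if both are absorbing}.\end{cases} \tag{2}$$

In the idle column, set $D'_{u,o}=0$ for absorbing $u$.

**The Recursion for Action Distance.** For $\alpha\in\Lambda$ and $\gamma\in\Lambda\cup\{\omega\}$, set

$$L_{\alpha,\gamma}=(1-C_A)\,|\bar r_\alpha-\bar r_\gamma|+C_A\min_{X\sim p_\alpha,\;Z\sim p_\gamma}\mathbb E[D_{X,Z}]. \tag{3}$$

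The minimum is the earth mover's distance (EMD). It ranges over the compact set of *couplings*, that is, joint laws with the given marginals.

**The Recursion for State Distance.** For the remaining pairs, which are distinct and non-absorbing, set

$$H_{u,w}=\max\Big\{\max_{\alpha\in N_u}\min_{\gamma\in N_w}L_{\alpha,\gamma},\ \max_{\gamma\in N_w}\min_{\alpha\in N_u}L_{\alpha,\gamma}\Big\}, \tag{4}$$

$$D'_{u,w}=1-c_w\,(1-H_{u,w}), \tag{5}$$

where $c_w=C_S$ for $w\in V$ and $c_o=1$. Eq. 4 is the Hausdorff distance: every action at either state has a *partner* at the other within $H_{u,w}$.

The update acts independently on two blocks of $D$. On $V\times V$ it is exactly the recursion of [Wang *et al.*, 2019]. The other block, the idle column, serves only the proof.

### 4.2 Computation

The distances are computed by repeating the update.

**Theorem 1 (Unique Existence)** *On each block, the recursion has a unique solution $(D,L)=(\delta_S^*,\delta_A^*)$ with $D'=D$. From any start, $k\ge1$ updates approximate it within $C_A^k$ in every entry. The solution is symmetric on $V\times V$ and $\Lambda\times\Lambda$. Moreover, $\delta_S^*(u,v)\ge1-C_S$ for distinct $u,v\in V$ that are not both absorbing.*

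*Proof.* An expectation, maximum or minimum moves by at most $\varepsilon$ when its arguments do. So changing the entries of $D$ by at most $\varepsilon$ changes those of $L$, $H$ and $D'$ by at most $C_A\varepsilon$. By Banach's theorem, a contraction of a nonempty complete metric space has exactly one fixed point, and this applies to each block. The error starts at no more than $1$ and shrinks by a factor $C_A$ per update.

The transpose of the solution on $V\times V$ is also a solution, which gives symmetry. The last claim follows from Eqs. 2 and 5. □

### 4.3 Mathematical Properties

The next lemma supplies both remaining theorems.

**Lemma 1 (Triangle Inequality)** *Let $W=\{o\}$, or let $W=V$ and assume that $d$ satisfies the triangle inequality. For all $u,v\in V$, $w\in W$, $\alpha,\beta\in\Lambda$, and all actions $\gamma$ available in $W$, the matrices $D=\delta_S^*$ and $L=\delta_A^*$ satisfy*

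$$D_{u,w}\le D_{u,v}+D_{v,w}, \tag{6}$$

$$L_{\alpha,\gamma}\le L_{\alpha,\beta}+L_{\beta,\gamma}. \tag{7}$$

*Proof.* Eq. 6 holds for the matrix $D^{(0)}$ that is $0$ on equal states and $1$ elsewhere, and it is preserved under limits. By Thm. 1, it suffices to show that Eq. 6 for any $D$ implies Eq. 7 for the resulting $L$ and Eq. 6 for $D'$.

*Actions.* Take optimal couplings for $(\alpha,\beta)$ and $(\beta,\gamma)$. Draw $Y\sim p_\beta$. Given $Y$, draw $X$ from the first coupling and $Z$ from the second. Then $X\sim p_\alpha$, $Z\sim p_\gamma$ and $Z\in W$, so

$$\mathbb E[D_{X,Z}]\le\mathbb E[D_{X,Y}]+\mathbb E[D_{Y,Z}].$$

Together with $|\bar r_\alpha-\bar r_\gamma|\le|\bar r_\alpha-\bar r_\beta|+|\bar r_\beta-\bar r_\gamma|$, this gives Eq. 7.

*States.* Let $u,v,w$ be distinct and non-absorbing. From any action at $u$ or $w$, pass to a partner at $v$, and then to that action's partner at the other end. Eq. 7 gives $H_{u,w}\le H_{u,v}+H_{v,w}$. Since $c_w$, $C_S$ and $H_{u,v}$ lie in $[0,1]$,

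$$D'_{u,w}-D'_{v,w}=c_w\,(H_{u,w}-H_{v,w})\le H_{u,v}\le D'_{u,v}.$$

*Base cases.* Eq. 6 for $D'$ is immediate if two of the states coincide or a term on its right side is $1$. In every case still left, $u$ and $v$ are absorbing, and $w$ is absorbing or idle. If $w$ is absorbing, the inequality is the assumption on $d$. If $w=o$, its left side is $0$. □

**Theorem 2 (Metric Properties)** *If $d$ satisfies the triangle inequality, then $\delta_S^*$ is a pseudometric on $V$ and $\delta_A^*$ is a pseudometric on $\Lambda$. If also $C_S<1$ and $d_{u,v}>0$ for $u\ne v$, then $\delta_S^*$ is a metric.*

*Proof.* Lemma 1 with $W=V$ gives the triangle inequalities. The diagonals vanish by Eq. 2 and by the coupling $X=Z$ in Eq. 3. Thm. 1 gives symmetry and, with the additional assumptions, positivity between distinct states. □

### 4.4 Bounding Differences Between Optimal Values

It remains to read Lemma 1 in the idle column. No triangle inequality on $d$ is needed here.

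**Theorem 3 (Optimal Values Are Distances)** *Let $C_A=\rho$ and $C_S\in(0,1]$. For all $u,v\in V$ and $\alpha,\beta\in\Lambda$,*

$$\delta_S^*(u,o)=(1-\rho)\,\mathcal V_u^*,\qquad \delta_A^*(\alpha,\omega)=(1-\rho)\,\mathcal Q_\alpha^*, \tag{8}$$

*and consequently*

$$|\mathcal V_u^*-\mathcal V_v^*|\le\frac{\delta_S^*(u,v)}{1-\rho},\qquad |\mathcal Q_\alpha^*-\mathcal Q_\beta^*|\le\frac{\delta_A^*(\alpha,\beta)}{1-\rho}. \tag{9}$$

*Proof.* The idle state has one action, one successor and no reward. Its column of the recursion therefore reads

$$L_{\alpha,\omega}=(1-\rho)\,\bar r_\alpha+\rho\sum_{x\in V}p(\alpha,x)\,D_{x,o},\qquad D'_{u,o}=\max_{\alpha\in N_u}L_{\alpha,\omega}.$$

By Eq. 1, the optimal values multiplied by $1-\rho$ solve it, so uniqueness gives Eq. 8. Eq. 9 is now Lemma 1 with $w=o$ and $\gamma=\omega$, applied to both orders of each pair. □

For a reader who wants only Eq. 9, we spell out what the proof of Lemma 1 becomes when the idle column is held at $f=(1-\rho)\mathcal V^*$ and $g=(1-\rho)\mathcal Q^*$. The inequality $|f_u-f_v|\le D_{u,v}$ holds for $D^{(0)}$ because $0\le f\le1$. If it holds for $D$, an optimal coupling $(X,Y)$ and the partners of the best actions give

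$$|g_\alpha-g_\beta|=\big|(1-\rho)(\bar r_\alpha-\bar r_\beta)+\rho\,\mathbb E[f_X-f_Y]\big|\le L_{\alpha,\beta},$$

$$|f_u-f_v|=\Big|\max_{N_u}g-\max_{N_v}g\Big|\le H_{u,v}\le D'_{u,v}.$$

In a base case, either $f_u=f_v$ or $D'_{u,v}=1$. Passing to the limit gives Eq. 9. This specialization has the coinductive form used for a fixed policy by [Castro *et al.*, 2021].

## 5 Examples and Comparison

### 5.1 A Case Study

Let $u$ and $v$ each have a single looping action, with rewards $a\ge b$, and take $C_S=1$ and $C_A=\rho$. The recursion reads $\delta_S^*(u,v)=(1-\rho)(a-b)+\rho\,\delta_S^*(u,v)$, so $\delta_S^*(u,v)=a-b$. Likewise $\delta_S^*(u,o)=a$ and $\delta_S^*(v,o)=b$. The three states lie on a line, and Eq. 9 holds with equality. The factor $1/(1-\rho)$ therefore cannot be improved.

### 5.2 Effect of the Hypotheses

Thm. 3 contains the original value bound. Thms. 1 and 2 differ from the original wording in three places.

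- **Absorbing states.** On these states $\delta_S^*$ equals $d$, so it can be a metric only if $d$ is one. The original assumes the triangle inequality for $d$ in its Lemma 3 but leaves positivity unstated.
- **Nontrivialness.** The original Thm. 1 asserts that neither distance vanishes identically when $C_S<1$. Our Thm. 1 gives this for states whenever there are two that are not both absorbing. For actions it is false in general: if all actions have the same reward and the same single successor, then $\delta_A^*\equiv0$ on $\Lambda$. When $\delta_S^*$ is a metric, Eq. 3 gives the exact condition: $\delta_A^*(\alpha,\beta)=0$ if and only if $\bar r_\alpha=\bar r_\beta$ and $p_\alpha=p_\beta$.
- **The algorithm.** Read literally, the original pseudocode skips pairs of actions at the same state and overwrites the diagonal. We follow the recursion, to which the theorems refer. As in the original proof, termination means convergence.

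### 5.3 Comparison of Proofs

| Part | [Wang *et al.*, 2019] | [Tao *et al.*, 2025b] | This paper |
|---|---|---|---|
| Existence | Inductions for boundedness and monotonicity | Lattice fixed-point theorem | Contraction |
| Triangle inequality | Induction, quoting the EMD and Hausdorff inequalities | Induction, using the gluing lemma | Induction, proving both inequalities |
| Value bound | Further induction along value iteration, dual program, comparison of maximizers | Further induction along value iteration, dual program | Substitute $w=o$ |

The first two rows use known arguments, and the simplification lies in the third. Its cost is one extra column and one extra base case.

The two main steps of Lemma 1 are themselves special cases of Thm. 2. To see this, take a finite metric space of diameter at most $1$ as the absorbing states, and let all actions lead into it with zero reward. Then $\delta_A^*$ is $C_A$ times the EMD. If the actions are deterministic, $\delta_S^*$ between non-absorbing states tends to $C_A$ times the Hausdorff distance of their successor sets as $C_S\to1$. Every proof of the full result thus establishes both triangle inequalities, and ours needs no further estimate for the values.

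## 6 Conclusion and Future Work

We showed that rescaled optimal values are structural distances to an idle state. One triangle inequality then yields the metric properties and both value bounds of [Wang *et al.*, 2019]. A natural next question is whether a reference state can play the same role for average rewards, where the contraction used in Thm. 1 is unavailable.
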